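# Elementary Proofs of (Non-)Convergence for Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) are learning models from neuroscience that compute their output by gradient descent on prediction errors. Frieder and Lukasiewicz (2022) showed that this iteration converges, for any input, when the weights and initializations are small. In this paper, we derive their theorem from one identity and the mean value inequality. The proof covers all architectures and needs one derivative fewer. It also allows initializations in any prescribed ball, includes step size 1, and gives a rate. The same authors state that a PCN can have an unstable fixed point with a closed invariant curve around it that contains no periodic points. The bifurcation on which their argument rests cannot occur, so we prove this statement too, by writing down such a curve in a network with sixteen nodes.

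## 1. Introduction

Predictive coding networks (PCNs) originate in a model of the visual cortex (Rao & Ballard, 1999) and are studied in machine learning as a local alternative to backpropagation (Whittington & Bogacz, 2017; Song et al., 2020). A fully-connected feedforward network (FCFN) delivers its output after one pass. A PCN with the same weights runs an iteration instead, and has an output only if that iteration converges.

The main theorem of (Frieder & Lukasiewicz, 2022), cited below as FL, guarantees this convergence. It is their Theorem C.7, of which their Theorem 3.1 is the three-node case:

> Fix an architecture, a $C^2$ activation function, and an input. There are open neighborhoods of zero in weight space and in phase space such that, for weights and initializations in these neighborhoods and any step size $\gamma\in(0,1)$, the PCN converges to its unique fixed point, and its output is that of the corresponding FCFN.

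FL linearize the iteration at zero weights, continue the fixed point by the implicit function theorem, and appeal to the persistence of stability under perturbation. None of these steps is needed. The fixed point is known in advance, and the distance to it can be estimated directly.

We know of no other proof of this theorem in the literature, but several works are close. The identification of the equilibrium with the forward pass appears in FL and in (Millidge et al., 2022). Mali et al. (2024) use the energy as a Lyapunov function in continuous time, under Lipschitz conditions on derivatives of the activation. Forasassi et al. (2027) study the linearized iteration through the triangular matrix $I-J$ that also appears below. Tracking the distance to a known solution is a classical way to analyze gradient descent (Polyak, 1987). For least-squares energies, doing so with first derivatives only is familiar from the nonlinear Landweber iteration (Hanke et al., 1995), of which the PCN iteration is an instance. We borrow this idea, but our proofs use no result from these works.

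FL complement their theorem with a non-convergence result (their Theorem 5.2), which they attribute to a Neimark-Sacker bifurcation of the fixed point. Such a bifurcation requires non-real eigenvalues. However, the Jacobian of a gradient descent step is symmetric, as is well known (see, e.g., Gan, 2026). That result therefore needs a different proof.

In summary, we:

- prove the convergence theorem in a few lines, in a stronger form, without second derivatives, eigenvalues, or the implicit function theorem (Theorem 3.1);
- read off from the same lines an explicit bound on the weights that does not depend on depth or width (Remark 3.2);
- prove the non-convergence theorem by substituting a trigonometric polynomial into the iteration (Theorem 4.1).

Sections 2 and 3 contain the entire proof of the main theorem. Section 4 treats non-convergence and is not needed for it. Appendix A fixes terminology, and Appendix B selects the constants for Section 4. We consider only the prediction stage, in which the weights are fixed.

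## 2. Dynamical Systems Perspective

Consider first the chain of three nodes with input $s$, hidden value $y$, output value $v$, weights $\alpha,\beta$, and activation function $f$. The PCN performs gradient descent in $(y,v)$ on

$$\tfrac12\big(y-\alpha f(s)\big)^2+\tfrac12\big(v-\beta f(y)\big)^2 .$$

This is half the squared distance between the values $(y,v)$ and the beliefs $(\alpha f(s),\beta f(y))$.

In vector notation, the general case is no harder. Number the layers from $L$ (input) to $0$ (output), and let $\theta^\ell$ be the weight matrix from layer $\ell+1$ to layer $\ell$. The input layer is held at $z^L:=s$, and the state is $z=(z^{L-1},\dots,z^0)$. For a $C^1$ function $f$, applied entrywise, the *belief function* and the *energy* are

$$\mu(z):=\big(\theta^\ell f(z^{\ell+1})\big)_{\ell=L-1,\dots,0},\qquad \mathrm F(z):=\tfrac12\|z-\mu(z)\|^2 .$$

Let $J(z)$ be the Jacobian of $\mu$. By the chain rule, the *PCN map* with step size $\gamma>0$ is

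$$\Psi(z):=z-\gamma\nabla \mathrm F(z)=z-\gamma\big(I-J(z)^\top\big)\big(z-\mu(z)\big).\tag{1}$$

From an initialization $\eta$, the PCN computes the iterates $\Psi^t(\eta)$. If they converge, the last layer of the limit is the *output*.

## 3. Phase Space Analysis and Convergence for Prediction

The equation $z=\mu(z)$ has exactly one solution $\check z$, obtained layer by layer:

$$\check z^{L}=s,\qquad \check z^\ell=\theta^\ell f(\check z^{\ell+1}).\tag{2}$$

This is the forward pass of the FCFN. For three nodes, it ends in $\beta f(\alpha f(s))$. Each belief depends only on the preceding layer, so $J(z)$ is strictly triangular and $I-J(z)^\top$ is invertible. By (1), $\check z$ is therefore the unique fixed point of $\Psi$.

**Theorem 3.1** (Prediction-stage convergence). *Fix an architecture, a $C^1$ activation function $f$, an input $s$, and any $R>0$. There is an open neighborhood $U$ of zero in weight space such that, for all $\theta\in U$, $\|\eta\|<R$, and $\gamma\in(0,1]$,*

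$$\|\Psi^t(\eta)-\check z\|\le(1-\gamma/2)^t\,\|\eta-\check z\|,\qquad t=0,1,2,\dots$$

*In particular, the PCN converges to its unique fixed point, and its output is that of the FCFN.*

*Proof.* By (2), $\check z$ is continuous in $\theta$ and vanishes at $\theta=0$. Each nonzero entry of $J(z)$ is a weight times the value of $f'$ at a coordinate of $z$, and $f'$ is bounded on $[-3R,3R]$. Hence there is an open set $U\ni0$ such that, for all $\theta\in U$,

$$\|\check z\|\le R,\qquad\text{and}\qquad \|J(z)\|\le\tfrac15\ \text{ whenever }\|z\|\le3R .$$

The closed ball $K$ of radius $2R$ around $\check z$ then contains $\eta$, and $\|J\|\le\frac15$ on $K$.

For $z\in K$, put $d:=z-\check z$ and $r:=\mu(z)-\mu(\check z)$. The mean value inequality gives $\|r\|\le\frac15\|d\|$. Since $\mu(\check z)=\check z$, we have $z-\mu(z)=d-r$, so (1) reads

$$\Psi(z)-\check z=(1-\gamma)\,d+\gamma\,r+\gamma\,J(z)^\top(d-r).$$

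Taking norms,

$$\|\Psi(z)-\check z\|\le\Big(1-\gamma+\frac\gamma5+\frac\gamma5\cdot\frac65\Big)\|d\|\le\Big(1-\frac\gamma2\Big)\|z-\check z\|.\tag{3}$$

Thus $\Psi$ maps $K$ into itself, and iterating (3) gives the claim. □

Any one choice of $R$ yields Theorems 3.1 and C.7 of FL. Note that $U$ was chosen without reference to $\gamma$, so the same neighborhoods serve all step sizes.

*Remark 3.2* (Explicit global guarantee). Suppose that $|f'|\le M$ on $\mathbb R$ and that $M\|\theta^\ell\|\le\frac15$ for $0\le\ell\le L-2$. For all $z$ and $u$,

$$\|J(z)u\|^2=\sum_{\ell=0}^{L-2}\big\|\theta^\ell\big(f'(z^{\ell+1})\odot u^{\ell+1}\big)\big\|^2\le\tfrac1{25}\|u\|^2 .$$

So (3) holds on the whole phase space, and the PCN converges for every input, every initialization, and every $\gamma\in(0,1]$. For $f=\tanh$, weight matrices of spectral norm at most $\frac15$ suffice.

## 4. Non-Convergence

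Some restriction on the weights is necessary, even for three nodes. If $f(u)=u$, then $\Psi$ is affine, and its linear part is symmetric with a diagonal entry $1-\gamma(1+\beta^2)$. For $\gamma(1+\beta^2)>2$, there is thus an eigenvalue below $-1$, and orbits diverge along its eigenvector.

Theorem 5.2 of FL asserts more: some PCN has an unstable fixed point and, around it, a closed invariant curve without recurrent points. In their terminology, *recurrent* means periodic (see Appendix A). The statement leaves the architecture free, and we make use of this.

**Theorem 4.1** (An invariant curve without periodic points). *There is a PCN with layer widths $(1,5,5,5)$, a $C^\infty$ activation function, step size $\gamma=1$, and an input, such that:*

*(a) every neighborhood of the fixed point contains an initialization whose orbit is unbounded;*

*(b) there are a smooth simple closed curve $\Gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^{15}$ and an angle $\omega\notin\pi\mathbb Q$ with $\Psi(\Gamma(\tau))=\Gamma(\tau+\omega)$ for all $\tau$, so that no orbit on the curve is periodic or convergent;*

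*(c) the curve goes around the fixed point: its mean is the fixed point, and its orthogonal projection to a suitable plane through that point runs once around a circle centered there.*

We look for a rotating wave, in which the five nodes of a layer perform the same oscillation with equally spaced phases. This is a standard ansatz for symmetric systems (Golubitsky et al., 1988). We choose $f$ so that only finitely many harmonics occur. Invariance then reduces to the following equations between constants, which are solved in Appendix B.

**Lemma 4.2** (Choice of constants). *There are $\omega\notin\pi\mathbb Q$, $\delta\in(0,\frac13)$, and $w_1,w_2,w_3>0$ such that, with*

$$\zeta:=e^{i\omega},\qquad h:=\frac{1+3\delta}4,\qquad B_n:=\zeta^n-\frac{w_n^2}{\zeta^n+w_n^2}\quad(n=1,3),$$

*we have*

$$B_1=\delta B_3=\tfrac12\,w_2^2\,h\,(\zeta^{-2}-1).\tag{4}$$

*Proof of Theorem 4.1.* For $\tau\in\mathbb R$, put $\tau_j:=\tau+2\pi j/5$. For $A\in\mathbb C$, write

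$$[A]_n:=\big(\operatorname{Re}(Ae^{in\tau_j})\big)_{j=0,\dots,4}\in\mathbb R^5 .$$

Replacing $\tau$ by $\tau+\omega$ turns $[A]_n$ into $[\zeta^nA]_n$. The spaces $E_n:=\{[A]_n:A\in\mathbb C\}$ do not depend on $\tau$. They form the discrete Fourier decomposition of $\mathbb R^5$: the line $E_0$, spanned by $\mathbf 1=(1,\dots,1)$, and the planes $E_1=E_4$ and $E_2=E_3$ are mutually orthogonal. Let $P_n$ be the orthogonal projection onto $E_n$.

*The network.* Take the constants of Lemma 4.2, and set

$$Y_1:=1,\quad Y_3:=\delta,\quad X_n:=\frac{w_nY_n}{\zeta^n+w_n^2}\ \ (n=1,3),\quad b:=8+|X_1|+|X_3|,\quad w_0:=\sqrt{4/3}.$$

The polynomial $a(c):=(1-3\delta)c+4\delta c^3$ has a positive derivative, and hence a smooth inverse. It satisfies $a(\cos\tau)=\cos\tau+\delta\cos3\tau$. Let $f$ be any $C^\infty$ function with

$$f(u)=\int_0^u a^{-1}(\xi)\,d\xi\quad\text{for }|u|\le2,\qquad f(u)=u-b\quad\text{for }|u|\ge3 .$$

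The input is $s:=b+1$, so that $f(s)=1$. The weight matrices are, from input to output,

$$b\mathbf 1,\qquad W:=w_0P_0+w_1P_1+w_3P_3,\qquad V:=w_2P_2 .$$

Write the three non-input layers as $b\mathbf 1+x$, $y$, and $v$, and use $(x,y,v)$ as coordinates. For $\gamma=1$, equation (1) is $\Psi(z)=\mu(z)+J(z)^\top(z-\mu(z))$. Since $W$ and $V$ are symmetric, this becomes

$$\Psi(x,y,v)=\Big(W(y-Wx),\ \ Wx+f'(y)\odot V\big(v-Vf(y)\big),\ \ Vf(y)\Big)\tag{5}$$

whenever $|b+x_j|>3$ for all $j$.

*Part (a).* Let $p:=(\mathbf 1,-\frac{w_0}2\mathbf 1,0)$. Since $V$ annihilates constant vectors, (5) gives $\Psi(cp)=-2cp$ whenever $|b+c|>3$. In particular, the origin is the fixed point. For every integer $m$, we have $|b+(-2)^mb|\ge b/2>3$. So $\Psi$ maps each point $(-2)^mbp$ to $(-2)^{m+1}bp$. These points tend to the origin as $m\to-\infty$ and are unbounded as $m\to\infty$.

*Part (b).* Define $\Gamma(\tau):=(x,y,v)$ by

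$$x:=[X_1]_1+[X_3]_3,\qquad y:=[1]_1+[\delta]_3,\qquad v:=[w_2h\zeta^{-2}]_2 .\tag{6}$$

Here $b+x_j\ge8$, so (5) applies. Also, $y_j=a(\cos\tau_j)\in(-2,2)$, so $f'(y_j)=\cos\tau_j$. Therefore

$$\frac{d}{d\tau}f(y_j)=-\cos\tau_j\,(\sin\tau_j+3\delta\sin3\tau_j)=-2h\sin2\tau_j-\tfrac{3\delta}2\sin4\tau_j ,$$

and $f(y)=[C]_0+[h]_2+[3\delta/8]_4$ for a constant $C$. We now check that each component of (5) equals the corresponding component of $\Gamma(\tau+\omega)$.

- The third component is $Vf(y)=[w_2h]_2$, which is $v(\tau+\omega)$.
- The first component is $x(\tau+\omega)$, because $w_n(Y_n-w_nX_n)=\zeta^nX_n$ for $n=1,3$.
- For the second, (4) gives $V(v-Vf(y))=[w_2^2h(\zeta^{-2}-1)]_2=[2B_1]_2$. Multiplying the $j$-th entry by $\cos\tau_j$ yields $[B_1]_1+[B_1]_3$, which equals $[Y_1B_1]_1+[Y_3B_3]_3$ by (4). Since $w_nX_n+Y_nB_n=\zeta^nY_n$, adding $Wx$ gives $y(\tau+\omega)$.

The projection $P_1y=[1]_1$ runs once, at constant speed, around a circle in $E_1$ centered at $0$. Hence $\Gamma$ is a smooth simple closed curve. On it, $\Psi$ acts as an irrational rotation, which has no periodic or convergent orbit.

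*Part (c).* The required plane is $\{0\}\times E_1\times\{0\}$, as just shown, and every term in (6) has mean zero in $\tau$. □

## 5. Conclusion

The convergence theorem for PCNs needs no perturbation theory. The forward pass is an exact fixed point, and for small weights every step reduces the distance to it by a fixed factor. This also settles, for the prediction stage, two points that FL leave for future work: explicit bounds on the weights, and the step size $\gamma=1$.

For larger weights, a PCN can rotate forever along an invariant curve, although the fixed point cannot undergo a Neimark-Sacker bifurcation. Our example proves the existence statement of FL, but it uses a larger network than the one they discuss, and "around" has the meaning given in Theorem 4.1(c). We have not determined whether the three-node network, whose phase space is a plane, admits a closed invariant curve without periodic points.

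## References

Forasassi, M., Qi, C., and Salvatori, T. Scaling predictive coding to large language models. *arXiv preprint arXiv:2612.49276*, 2027.

Frieder, S. and Lukasiewicz, T. (Non-)convergence results for predictive coding networks. In *Proceedings of the 39th International Conference on Machine Learning*, PMLR 162, pp. 6793–6810, 2022.

Gan, E. A bifurcation theory framework for gradient descent on the edge of stability. *arXiv preprint arXiv:2606.15551*, 2026.

Golubitsky, M., Stewart, I., and Schaeffer, D. G. *Singularities and Groups in Bifurcation Theory*, volume II. Springer, 1988.

Hanke, M., Neubauer, A., and Scherzer, O. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72:21–37, 1995.

Mali, A., Salvatori, T., and Ororbia, A. Tight stability, convergence, and robustness bounds for predictive coding networks. *arXiv preprint arXiv:2410.04708*, 2024.

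Millidge, B., Song, Y., Salvatori, T., Lukasiewicz, T., and Bogacz, R. A theoretical framework for inference and learning in predictive coding networks. *arXiv preprint arXiv:2207.12316*, 2022.

Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.

Rao, R. P. N. and Ballard, D. H. Predictive coding in the visual cortex: A functional interpretation of some extra-classical receptive-field effects. *Nature Neuroscience*, 2(1):79–87, 1999.

Song, Y., Lukasiewicz, T., Xu, Z., and Bogacz, R. Can the brain do backpropagation? Exact implementation of backpropagation in predictive coding networks. In *Advances in Neural Information Processing Systems*, volume 33, pp. 22566–22579, 2020.

Whittington, J. C. R. and Bogacz, R. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 29(5):1229–1262, 2017.

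# Appendices

## A. Notation and Terminology

Vectors carry the Euclidean norm and matrices the induced operator norm, so $\|J^\top\|=\|J\|$. The symbol $\odot$ denotes the entrywise product, and $\Psi^t$ is the $t$-fold composition of $\Psi$. Superscripts on $z$ and $\theta$ are layer indices.

The FCFN that corresponds to a PCN is given by (2). It applies $f$ to the input but not to the output, as in Section 3 and Proposition C.1 of FL.

A set is *invariant* if $\Psi$ maps it into itself. Appendix A of FL calls a point $z$ *recurrent* if $\Psi^m(z)=z$ for some $m\ge1$; we say *periodic*. Theorem 4.1(a) shows instability in both usual senses: the fixed point is not Lyapunov stable, and it attracts no neighborhood of itself.

## B. The Constants of the Counterexample

*Proof of Lemma 4.2.* Let $\omega\in(2\pi/3,\pi)$, so that $\sin\omega>0$, $\sin2\omega<0$, and $\sin3\omega>0$. For $n\in\{1,3\}$ and $k>0$, put

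$$B_n(k):=\zeta^n-\frac{k}{\zeta^n+k}.$$

The plan is to place $B_1$, $B_3$, and $\zeta^{-2}-1$ on one ray from the origin, and then to match their lengths by choosing $\delta$ and $w_2$.

The number $\zeta(\zeta^{-2}-1)=-2i\sin\omega$ is purely imaginary. The number $\zeta B_n(k)$ is purely imaginary exactly when $k$ is a root of the real polynomial

$$\begin{aligned}q_n(k)&:=|\zeta^n+k|^2\operatorname{Re}\big(\zeta B_n(k)\big)\\&=(1+2k\cos n\omega+k^2)\cos\big((n+1)\omega\big)-k\cos\big((n-1)\omega\big)-k^2\cos\omega .\end{aligned}$$

As $\omega\uparrow\pi$, the coefficients of both $q_1$ and $q_3$ tend to those of

$$2k^2-3k+1=(2k-1)(k-1).$$

By the quadratic formula, for $\omega$ near $\pi$ there are positive roots $k_1$ of $q_1$ and $k_3$ of $q_3$, with $k_1\to\frac12$ and $k_3\to1$. Set $w_n:=\sqrt{k_n}$ and $B_n:=B_n(k_n)$. Since $\zeta$ and $\zeta^3$ tend to $-1$,

$$B_1\to0\qquad\text{and}\qquad|B_3|\to\infty .\tag{7}$$

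The numbers $B_1$, $B_3$, and $\zeta^{-2}-1$ now lie on the line $i\zeta^{-1}\mathbb R$. They also lie in the open upper half-plane, because

$$\operatorname{Im}B_n=\Big(1+\frac{k_n}{|\zeta^n+k_n|^2}\Big)\sin n\omega>0,\qquad \operatorname{Im}(\zeta^{-2}-1)=-\sin2\omega>0 .$$

Their ratios are therefore positive real numbers. By (7), we can fix $\omega\notin\pi\mathbb Q$ so close to $\pi$ that $\delta:=B_1/B_3$ lies in $(0,\frac13)$. Finally, define $w_2>0$ by

$$w_2^2:=\frac{2B_1}{h\,(\zeta^{-2}-1)} .$$

Both equations in (4) now hold. □
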